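\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Diagonal Riccati Stability and Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aleksandrov and Mason characterised diagonal Riccati stability of a pair of real $n\times n$ matrices by a test over positive semi-definite matrices of order $2n$. We show that if the interaction graph of the pair has treewidth $w\geq2$, then test matrices of rank at most $2w+2$ suffice, whatever the value of $n$, and that this bound is sharp. For forests rank two suffices, and the test reduces to an explicit scalar recursion. Conversely, a class of undirected graphs admits a test of bounded rank only if its treewidth is bounded. We also find the sharp treewidth bound for any number of delays, and the exact rank needed on each directed graph when the number of delays is sufficiently large.
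\end{abstract}

\section{Introduction and Preliminaries}
Let $A,B_1,\dots,B_m\in\R^{n\times n}$. The tuple $(A,B_1,\dots,B_m)$ is \emph{diagonally Riccati stable} if
\begin{equation}\label{eq:Ricc}
A^TP+PA+\sum_{k=1}^m\left(Q_k+PB_kQ_k^{-1}B_k^TP\right)\prec0
\end{equation}
for some diagonal $P,Q_1,\dots,Q_m\succ0$. Here $\prec$, $\succ$ and $\succeq$ refer to the definiteness ordering of symmetric matrices. Such a solution provides a diagonal Lyapunov--Krasovskii functional for $\dot x(t)=Ax(t)+\sum_kB_kx(t-\tau_k)$, for all values of the delays. For $m=1$ it also gives global stability of an interior equilibrium of the generalised Lotka--Volterra systems studied in \cite{AM}.

The corresponding question without the diagonal restriction was posed by Verriest \cite{VERR}; see \cite{HUM} for a recent answer. For diagonal solutions, the basic result is the following theorem of Aleksandrov and Mason.

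\begin{theorem}[\cite{AM}, Theorem 2.1]\label{thm:AM}
The pair $(A,B)$ is diagonally Riccati stable if and only if $AH_{00}+BH_{10}$ has a negative diagonal entry for every non-zero
$$H=\begin{pmatrix}H_{00}&H_{01}\\H_{10}&H_{11}\end{pmatrix}\succeq0\quad\mbox{with}\quad\diag(H_{11})\leq\diag(H_{00}).$$
\end{theorem}

The family of test matrices in this theorem has dimension of order $n^2$, however sparse $A$ and $B$ may be. We ask how far the zero pattern of the coefficients allows the rank of $H$ to be restricted. Our results are as follows.
\begin{itemize}
\item For $m\geq1$ delays and an interaction graph of treewidth $w$, rank $m+1$ suffices if $w=1$ and rank $(m+1)(w+1)$ suffices if $w\geq2$. Both values are sharp (Theorem \ref{thm:Main}).
\item For one delay on a forest, the test matrices can be eliminated altogether (Theorem \ref{thm:Rec}). For one delay we also determine all digraphs on which rank one, or rank two, suffices (Theorem \ref{thm:Class}).
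\item On undirected graphs the rank needed grows at least as a fixed power of the treewidth, and at least linearly on planar graphs (Theorem \ref{thm:Conv}).
\item For sufficiently many delays, the rank needed on a strongly connected digraph equals the Gram dimension of an associated graph (Theorem \ref{thm:Many}). General digraphs reduce to their strong components.
\end{itemize}

Our notation is as follows. Inequalities between vectors are componentwise, $\mathbf e_i$ is the $i$th standard basis vector, $\circ$ is the Hadamard product, and $b^k_{ij}$ is the $(i,j)$ entry of $B_k$. A \emph{correlation matrix} is a positive semi-definite matrix with unit diagonal. Matrices $H$ of order $(m+1)n$ are partitioned into $n\times n$ blocks $H_{kl}$, $0\leq k,l\leq m$. The value $m=0$, which corresponds to the Lyapunov inequality, is allowed unless we say otherwise.

Digraphs have no loops, and an undirected graph is identified with the digraph having both arcs for each edge. A tuple is \emph{supported on} a digraph $D$ with vertices $1,\dots,n$ if $a_{ij}=b^1_{ij}=\dots=b^m_{ij}=0$ whenever $i\neq j$ and $j\to i$ is not an arc. Diagonal entries are unrestricted. The \emph{treewidth} $\tw(G)$ is the least $w$ such that $G$ is a subgraph of a chordal graph with no clique of size $w+2$. Forests are the graphs of treewidth at most one. The treewidth of a digraph means that of its underlying undirected graph.

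We need two classical facts. Recall that a \emph{P-matrix} is a matrix whose principal minors are all positive.

\begin{proposition}\label{prop:Known}
Let $M$ be a real square matrix.
\begin{itemize}
\item[(i)] {\rm\cite{BBP}} There is a diagonal $E\succ0$ with $M^TE+EM\prec0$ if and only if $MH$ has a negative diagonal entry for every non-zero $H\succeq0$.
\item[(ii)] {\rm\cite{FP}} The matrix $-M$ fails to be a P-matrix if and only if some $d\neq0$ satisfies $d_i(Md)_i\geq0$ for all $i$.
\end{itemize}
\end{proposition}

It is convenient to work with Gram vectors in place of $H$. Given vectors $x_i$, $y_{ik}$ ($1\leq i\leq n$, $1\leq k\leq m$) in a Euclidean space, put
\begin{equation}\label{eq:z}
z_i=\sum_{j=1}^n\Big(a_{ij}x_j+\sum_{k=1}^mb^k_{ij}y_{jk}\Big).
\end{equation}
We call the family an \emph{obstruction} if the $x_i$ are not all zero and
\begin{equation}\label{eq:Obs}
\|y_{ik}\|\leq\|x_i\|,\qquad\ip{x_i}{z_i}\geq0\qquad\mbox{for all }i,k.
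\end{equation}
Its \emph{rank} is the dimension of its span, which is the rank of its Gram matrix $H$. Note that $\ip{x_i}{z_i}$ is the $i$th diagonal entry of $AH_{00}+\sum_kB_kH_{k0}$. We shall often specify a tuple by writing down the expressions \eqref{eq:z}. For $m=1$ the next lemma is Theorem \ref{thm:AM}.

\begin{lemma}\label{lem:Alt}
A tuple is diagonally Riccati stable if and only if it has no obstruction.
\end{lemma}
\textbf{Proof:} Let $M$ be the matrix of the linear map on $(\R^n)^{m+1}$ given by
$$(x,v_1,\dots,v_m)\mapsto\Big(Ax+\sum_kB_k(x-v_k),\;2x-v_1,\;\dots,\;2x-v_m\Big),$$
and let $E=\diag(P,Q_1/2,\dots,Q_m/2)$. In the variables $x$ and $y_k=x-v_k$, the quadratic form of $M^TE+EM$ is
$$2x^TP\Big(Ax+\sum_kB_ky_k\Big)+\sum_k\left(x^TQ_kx-y_k^TQ_ky_k\right).$$
By the Schur complement, it is negative definite exactly when \eqref{eq:Ricc} holds. Now apply Proposition \ref{prop:Known}(i), writing the test matrix as the Gram matrix of vectors $x_i$ and $v_{ik}=x_i-y_{ik}$. The relevant diagonal entries are $\ip{x_i}{z_i}$ and $\ip{v_{ik}}{2x_i-v_{ik}}=\|x_i\|^2-\|y_{ik}\|^2$, and the result follows. \hfill$\Box$

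\section{Low Rank Tests for Diagonal Solutions}
\label{sec:Main}
Aleksandrov, Mason and Vorob'eva \cite{AMV} showed that one may take $\diag(H_{11})=\diag(H_{00})$ in Theorem \ref{thm:AM}. They deduced a criterion in terms of Hadamard products, extending that of Kraaijevanger \cite{KRA} for the Lyapunov inequality. These criteria place no restriction on rank, and our main result sharpens both of them. For $m\geq1$ define
$$r(m,w)=\begin{cases}1,&w=0,\\ m+1,&w=1,\\(m+1)(w+1),&w\geq2.\end{cases}$$

\begin{theorem}\label{thm:Main}
Let $m\geq1$, and let $(A,B_1,\dots,B_m)$ be supported on a digraph whose strong components have treewidth at most $w$. Put $r=r(m,w)$. Then the three statements below are equivalent.
\begin{itemize}
\item[(i)] The tuple is diagonally Riccati stable.
\item[(ii)] The matrix $AH_{00}+\sum_kB_kH_{k0}$ has a negative diagonal entry for every non-zero $H\succeq0$ of rank at most $r$ such that $\diag(H_{kk})\leq\diag(H_{00})$ for all $k$.
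\item[(iii)] The matrix $-(A\circ S_{00}+\sum_kB_k\circ S_{0k})$ is a P-matrix for every correlation matrix $S$ of order $(m+1)n$ and rank at most $r$.
\end{itemize}
Moreover, for all $m\geq1$ and $w\geq1$ there is a tuple, supported on a graph of treewidth at most $w$, which violates (i) but satisfies (ii) and (iii) with $r=r(m,w)-1$.
\end{theorem}

For $w\geq2$, sufficiency of this rank comes from the standard chordal completion argument, which Laurent and Varvitsiotis \cite{LV} use to bound the Gram dimension by the treewidth plus one. The new points are that trees need only half of what that argument gives, and that no further saving is possible.

For a digraph $D$, let $\rho_m(D)$ be the least $r$ such that every tuple $(A,B_1,\dots,B_m)$ supported on $D$ which has an obstruction has one of rank at most $r$. By Lemma \ref{lem:Alt}, this is the least $r$ for which (i) and (ii) are equivalent for all tuples supported on $D$. We prove the theorem through four lemmas.

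\begin{lemma}\label{lem:Had}
For any tuple and any $r\geq1$, statements (ii) and (iii) are equivalent.
\end{lemma}
\textbf{Proof:} For vectors $\xi_i,\eta_{ik}\in\R^r$, define $M$ by
\begin{equation}\label{eq:M}
M_{ij}=\Big\langle\xi_i,\;a_{ij}\xi_j+\sum_kb^k_{ij}\eta_{jk}\Big\rangle.
\end{equation}
Statement (iii) says that $-M$ is a P-matrix whenever these are all unit vectors. If $x_i=d_i\xi_i$ and $y_{ik}=d_i\eta_{ik}$, then $\ip{x_i}{z_i}=d_i(Md)_i$. So if (iii) fails, Proposition \ref{prop:Known}(ii) gives an obstruction in $\R^r$, and (ii) fails.

Conversely, any obstruction in $\R^r$ can be written in this form with $d_i=\|x_i\|$, $\|\xi_i\|=1$ and $\|\eta_{ik}\|\leq1$. Some principal minor of $-M$ is then non-positive. The vector $\eta_{jk}$ occurs only in column $j$, so this minor is an affine function of $\eta_{jk}$. Its minimum over the unit ball is therefore attained at a unit vector. Replacing the $\eta_{jk}$ by such minimisers, one at a time, shows that (iii) fails. \hfill$\Box$

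\begin{lemma}\label{lem:Comp}
The number $\rho_m(D)$ is non-decreasing in $m$ and does not increase on passing to a subdigraph. It equals the maximum of $\rho_m(C)$ over the strong components $C$ of $D$. A tuple supported on $D$ has an obstruction if and only if its principal subtuple on some strong component has one.
\end{lemma}
\textbf{Proof:} Appending $B_{m+1}=0$ changes neither the existence nor the least rank of an obstruction. The same is true of adding a vertex $i$ with $a_{ii}=-1$ and all other new entries zero, since this forces $x_i=y_{ik}=0$. This proves the first sentence.

Given an obstruction, consider the components containing a vertex with $x_i\neq0$, and choose one, $C$, that cannot be reached from any of the others. If $j\to i$ is an arc with $i\in C$ and $j\notin C$, then $x_j=y_{jk}=0$. Hence the vectors indexed by $C$ form an obstruction for the subtuple on $C$. Conversely, an obstruction for a principal subtuple, extended by zero vectors, is an obstruction of the same rank for the whole tuple. The remaining statements follow. \hfill$\Box$

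\begin{lemma}\label{lem:Upper}
If $m\geq1$ and $G$ is a connected graph with $\tw(G)\leq w$, then $\rho_m(G)\leq r(m,w)$.
\end{lemma}
\textbf{Proof:} Take an obstruction, and write $U_i$ for the list $(x_i,y_{i1},\dots,y_{im})$.

\emph{The case $w=0$.} There is a single vertex, and we project each $y_{1k}$ orthogonally onto the line spanned by $x_1$.

\emph{The case $w\geq2$.} We may assume that $G$ is chordal. Order the vertices so that the earlier neighbours of each vertex $i$ form a clique $K_i$ of size at most $w$. We construct successively lists $U_i'$ in $\R^{(m+1)(w+1)}$, preserving all inner products within a list and between the lists of adjacent vertices. When $i$ is reached, the lists $U_j'$, $j\in K_i$, have the same joint Gram matrix as the lists $U_j$, $j\in K_i$. They are thus the images of the latter under a linear isometry. Extend this isometry to the span of the $U_j$, $j\in K_i\cup\{i\}$, which has dimension at most $(m+1)(w+1)$, and let $U_i'$ be the image of $U_i$. All quantities in \eqref{eq:Obs} are preserved.

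\emph{The case $w=1$.} Now $G$ is a tree. Enlarging the ambient space if necessary, choose for each $i$ a subspace $V_i$ of dimension $m+1$ containing $U_i$. Put $o_{ij}=a_{ij}x_j+\sum_kb^k_{ij}y_{jk}\in V_j$, so that $z_i=\sum_jo_{ij}$. It is enough to find linear isometries $T_i:V_i\to\R^{m+1}$ such that, for every edge $ij$,
\begin{equation}\label{eq:Edge}
\ip{T_ix_i}{T_jo_{ij}}\geq\ip{x_i}{o_{ij}},\qquad\ip{T_io_{ji}}{T_jx_j}\geq\ip{o_{ji}}{x_j}.
\end{equation}
Indeed, the lists $T_iU_i$ then form an obstruction.

Choose any isometry at a root and work outwards. Suppose that $T_i$ has been chosen and that $j$ is a child of $i$. Write $x_i$, $o_{ji}$ as nonnegative multiples of unit vectors $p,q\in V_i$, and $o_{ij}$, $x_j$ as nonnegative multiples of unit vectors $p',q'\in V_j$, respectively. Consider the following angles in $[0,\pi]$:
$$\phi=\angle(p,q),\quad\psi=\angle(p',q'),\quad\alpha=\angle(p,p'),\quad\beta=\angle(q,q').$$
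The triangle inequality on the sphere gives $|\phi-\psi|\leq\alpha+\beta$. Hence there is a real $s$ with $|s|\leq\alpha$ and $|s+\psi-\phi|\leq\beta$. As $m+1\geq2$, we can choose a plane in $\R^{m+1}$, and polar coordinates on it, in which $T_ip$ and $T_iq$ have arguments $0$ and $\phi$. Let $T_j$ be an isometry sending $p'$ and $q'$ to the unit vectors of this plane with arguments $s$ and $s+\psi$. Since $\cos s\geq\cos\alpha$ and $\cos(s+\psi-\phi)\geq\cos\beta$, both inequalities in \eqref{eq:Edge} hold. \hfill$\Box$

\begin{lemma}\label{lem:Lower}
Let $m\geq1$ and $c\geq1$. There is a graph $G$ with $\tw(G)\leq\max\{c-1,2\}$ and $\rho_m(G)\geq(m+1)c$. If $c=1$, then $G$ can be taken to be a star.
\end{lemma}
\textbf{Proof:} Start with \emph{core} vertices $1,\dots,c$. Let $\Lambda=\{1,\dots,c\}\times\{0,\dots,m\}$, and write $u_{(i,0)}=x_i$ and $u_{(i,k)}=y_{ik}$. Add a vertex for each triple $\nu=(\alpha,\beta,\sigma)$, where $\alpha,\beta\in\Lambda$ are distinct and $\sigma=\pm1$. Join $\nu$ to the one or two core vertices that are the first coordinates of $\alpha$ and $\beta$. For $c=1$ the resulting graph $G$ is a star. In general, turning the core into a clique gives a chordal graph, which yields the bound on $\tw(G)$.

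Let $E_i$ be the set of triples in which $\alpha$ has first coordinate $i$. It is non-empty because $m\geq1$. Put $\ell_\nu=(u_\alpha+\sigma u_\beta)/\sqrt2$, and define a tuple supported on $G$ by
$$z_\nu=\ell_\nu-x_\nu,\qquad z_i=\sum_{\nu\in E_i}(y_{\nu1}-x_i)\quad(1\leq i\leq c).$$
This tuple has an obstruction. Take the $u_\alpha$ orthonormal, $x_\nu=\ell_\nu$, $y_{\nu1}=x_i$ for $\nu\in E_i$, and $y_{\nu k}=0$ for $k>1$.

Now take any obstruction. From \eqref{eq:Obs} we have $\|y_{\nu1}\|\leq\|x_\nu\|\leq\|\ell_\nu\|$. Let $\mu$ be the maximum of $\|x_i\|$ over the core. Then $\|u_\alpha\|\leq\mu$ for all $\alpha$, and $\mu>0$ since otherwise every vector would vanish. Let $i$ be a core vertex with $\|x_i\|=\mu$. Using $\ip{x_i}{z_i}\geq0$, the Cauchy--Schwarz inequality, and the cancellation of cross terms between $\sigma=1$ and $\sigma=-1$, we obtain
$$\mu^2\leq\Big(\frac1{|E_i|}\sum_{\nu\in E_i}\|\ell_\nu\|\Big)^2\leq\frac1{|E_i|}\sum_{\nu\in E_i}\|\ell_\nu\|^2=\frac1{|E_i|}\sum_{\nu\in E_i}\frac{\|u_\alpha\|^2+\|u_\beta\|^2}2\leq\mu^2.$$
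Equality holds throughout. Every element of $\Lambda$ occurs in some triple of $E_i$, so all the $u_\alpha$ have norm $\mu$. Also $\|\ell_\nu\|=\mu$ for all $\nu\in E_i$. In particular, the argument applies to every core vertex, and so $\|\ell_\nu\|=\mu$ for every $\nu$. It follows that the $(m+1)c$ vectors $u_\alpha$ are non-zero and pairwise orthogonal. \hfill$\Box$

\vspace{3mm}
\noindent\textbf{Proof of Theorem \ref{thm:Main}:} Lemmas \ref{lem:Alt}, \ref{lem:Comp} and \ref{lem:Upper} give the equivalence of (i) and (ii), and Lemma \ref{lem:Had} gives that of (ii) and (iii). For the final statement, use the tuple of Lemma \ref{lem:Lower}, with $c=1$ if $w=1$ and $c=w+1$ if $w\geq2$, and apply Lemmas \ref{lem:Alt} and \ref{lem:Had}. \hfill$\Box$

\vspace{3mm}
\noindent\textbf{Comment:} The test of rank $r(m,w)-1$ fails on a non-empty open set of tuples supported on the graph just constructed. To see this, normalise obstructions by $\sum_i\|x_i\|^2=1$. By compactness, having no obstruction of rank less than $r(m,w)$ is an open condition, so it survives the replacement of $A$ by $A+\varepsilon I$ for small $\varepsilon>0$. The obstruction exhibited above then has $\ip{x_i}{z_i}=\varepsilon$ at every vertex, and so remains an obstruction for all nearby tuples.

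\section{Applications}
\label{sec:Apps}
In this section $m=1$, and we write $B$ and $y_i$ for $B_1$ and $y_{i1}$. Explicit criteria are known when $A$ is Metzler and $B$ is nonnegative, and for triangular pairs \cite{AM}; see \cite{MAS} for related results on other cones. Pairs obtained from the Metzler case by sign changes, and two families of order three, are treated in \cite{AMV}. For $B=0$, Berman and Hershkowitz \cite{BH} proved that a matrix $A$ supported on a forest is diagonally stable exactly when $-A$ is a P-matrix. Our first application covers every pair supported on a forest, with no assumption on signs.

Choose a root in each tree of the forest. Let $\T$ be the complex unit circle, and put
$$c_{ij}(\zeta)=a_{ij}+b_{ij}\zeta,\qquad h(s)=\frac{|s|+\re s}{2}\geq0\quad(s\in\mathbb C).$$
Working from the leaves to the roots, define continuous functions $f_i:\T\to\R$ by
\begin{equation}\label{eq:Rec}
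f_i(\zeta)=-\re c_{ii}(\zeta)-\sum_{j\ \mathrm{child\ of}\ i}\;\max_{\omega\in\T}\frac{h\big(c_{ij}(\omega)\,c_{ji}(\zeta)\big)}{f_j(\omega)}.
\end{equation}
We regard $f_i$ as defined only if $f_j$ is defined and positive on $\T$ for every child $j$ of $i$.

\begin{theorem}\label{thm:Rec}
A pair $(A,B)$ supported on a forest is diagonally Riccati stable if and only if every $f_i$ is defined and positive on $\T$.
\end{theorem}
\textbf{Proof:} We use Theorem \ref{thm:Main}(iii) with $r=2$. Identify $\R^2$ with $\mathbb C$, and write the unit vectors in \eqref{eq:M} as $\xi_i$ and $\eta_{i1}=\zeta_i\xi_i$, with $\xi_i,\zeta_i\in\T$. Then $M_{ij}=\re\big(\bar\xi_i\xi_jc_{ij}(\zeta_j)\big)$. If $j$ is a child of $i$, put $t_j=\bar\xi_i\xi_j$, $\alpha=c_{ij}(\zeta_j)$ and $\beta=c_{ji}(\zeta_i)$. We have
\begin{equation}\label{eq:Prod}
M_{ij}M_{ji}=\tfrac12\re(\alpha\beta)+\tfrac12\re(t_j^2\alpha\bar\beta)\leq h(\alpha\beta),
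\end{equation}
with equality for a suitable $t_j\in\T$. As the graph is a forest, the $t_j$ can be prescribed independently.

Apply Gaussian elimination to the principal submatrix of $-M$ on a set $J$, eliminating children before their parents. Each step alters only the diagonal entry of the parent. So long as the earlier pivots are non-zero, the pivots are therefore
$$d_i=-M_{ii}-\sum_{j\in J,\ j\ \mathrm{child\ of}\ i}\frac{M_{ij}M_{ji}}{d_j},$$
and the determinant is their product. Suppose that all the $f_i$ are positive. By \eqref{eq:Prod}, the inequality $h\geq0$ and induction, we get $d_i\geq f_i(\zeta_i)>0$ for all $i\in J$. Thus $-M$ is a P-matrix for every choice of the $\xi_i$ and $\zeta_i$.

Otherwise there are a vertex $i$ and a point $\zeta_i\in\T$ such that $f_i$ is defined and $f_i(\zeta_i)\leq0$. Let $J$ consist of $i$ and its descendants. Moving down from $i$, choose each $\zeta_j$ to attain the corresponding maximum in \eqref{eq:Rec}, and each $t_j$ to give equality in \eqref{eq:Prod}. Then $d_j=f_j(\zeta_j)$ for all $j\in J$. The last pivot is non-positive and the others are positive, so $-M$ is not a P-matrix. \hfill$\Box$

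\begin{example}
{\rm Suppose that the only non-zero entries of $A$ lie on the diagonal or in the last row, and that those of $B$ lie in the last column, with $b_{nn}=0$. Take $n$ as the root. For $j<n$ we have $f_j=-a_{jj}$. If these numbers are positive and $\gamma_j=a_{nj}b_{jn}/|a_{jj}|$, then
$$f_n(\zeta)=-a_{nn}-\tfrac12\sum_{j<n}\left(|\gamma_j|+\gamma_j\re\zeta\right).$$
Hence the pair is diagonally Riccati stable exactly when $a_{jj}<0$ for all $j<n$ and
$$\sum_{j<n}|\gamma_j|+\Big|\sum_{j<n}\gamma_j\Big|<-2a_{nn}.$$
For $n=3$ this is equivalent to \cite[Theorem 4.2]{AMV}.}
\end{example}

\noindent\textbf{Comment:} Suppose that $D$ has no directed cycle of length three or more. Every arc within a strong component then lies on a cycle of length two, so each component is an undirected tree. By Lemma \ref{lem:Comp}, Theorem \ref{thm:Rec} applied to the components decides the stability of any pair supported on $D$. For triangular pairs the components are single vertices, and we recover the condition $|b_{ii}|<-a_{ii}$ of \cite[Theorem 3.2]{AM}.

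\vspace{3mm}
These are the only zero patterns for which tests of such low rank are exact.

\begin{theorem}\label{thm:Class}
Let $D$ be a digraph.
\begin{itemize}
\item[(i)] $\rho_1(D)=1$ if and only if $D$ has no directed cycle.
\item[(ii)] $\rho_1(D)\leq2$ if and only if $D$ has no directed cycle of length at least three.
\end{itemize}
\end{theorem}
\textbf{Proof:} Sufficiency follows from Theorem \ref{thm:Main} and the comment above. By Lemma \ref{lem:Comp}, it remains to show that a directed cycle of length $n$ requires rank at least two if $n=2$, and at least three if $n\geq3$.

For $n=2$, let $z_1=-x_1+x_2+y_2$ and $z_2=-x_1-x_2+y_1$. Any obstruction satisfies
$$0\leq\ip{x_1}{z_1}+\ip{x_2}{z_2}=\ip{x_1}{y_2}+\ip{x_2}{y_1}-\|x_1\|^2-\|x_2\|^2\leq-(\|x_1\|-\|x_2\|)^2.$$
Hence $\|x_1\|=\|x_2\|>0$, $y_2=x_1$ and $y_1=x_2$. Conditions \eqref{eq:Obs} then reduce to $\ip{x_1}{x_2}=0$. So obstructions exist, and they all have rank two.

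For $n\geq3$, read indices modulo $n$ and put
\begin{align*}
o_i&=\sqrt2\,y_i-x_i,&z_i&=o_{i-1}-x_i+o_i&&(i=1,2,3),\\
o_i&=x_i,&z_i&=o_{i-1}-x_i&&(4\leq i\leq n).
\end{align*}
This pair is supported on the cycle $1\to2\to\dots\to n\to1$. Expanding the squares gives
$$\|o_{i-1}\|^2-\|o_i\|^2-\|o_{i-1}-x_i\|^2=\begin{cases}2\ip{x_i}{z_i}+2(\|x_i\|^2-\|y_i\|^2),&i=1,2,3,\\2\ip{x_i}{z_i},&4\leq i\leq n.\end{cases}$$
For an obstruction, every term on the right is nonnegative. Summing over $i$ shows that $x_i=o_{i-1}$ for all $i$ and that all these terms vanish. Thus the $x_i$ have a common non-zero norm, $\ip{x_i}{x_{i+1}}=0$ for $i=1,2,3$, and $x_{i+1}=x_i$ for $4\leq i\leq n$. In particular $x_4=x_1$, so $x_1,x_2,x_3$ are pairwise orthogonal.

Finally, an obstruction does exist. Take $x_1,x_2,x_3$ orthonormal, $x_i=x_1$ and $y_i=0$ for $4\leq i\leq n$, and $y_i=(x_i+x_{i+1})/\sqrt2$ for $i=1,2,3$. \hfill$\Box$

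\section{Rank and Treewidth -- A Closer Look}
Theorem \ref{thm:Main} shows that \emph{some} graphs of large treewidth require test matrices of large rank. We now show that \emph{all} undirected graphs of large treewidth do so.

\begin{theorem}\label{thm:Conv}
There are absolute constants $c,\delta>0$ such that, for every $m\geq1$ and every undirected graph $G$,
$$c\,\tw(G)^\delta\leq\rho_m(G)\leq(m+1)(\tw(G)+1).$$
If $G$ is planar, then $\rho_m(G)\geq c\,\tw(G)$. In particular, for fixed $m$, the rank $\rho_m$ is bounded on a class of undirected graphs if and only if the treewidth is bounded on that class.
\end{theorem}

The strategy is to combine minor monotonicity with an example on a triangular grid. It follows the treatment of other graph parameters by Colin de Verdi\`ere \cite{CDV} and by E.-Nagy, Laurent and Varvitsiotis \cite{ELV}. We work with $m=0$, so an obstruction consists of the vectors $x_i$ alone.

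\begin{lemma}\label{lem:Minor}
If $G'$ is a minor of the graph $G$, then $\rho_0(G')\leq\rho_0(G)$.
\end{lemma}
\textbf{Proof:} By Lemma \ref{lem:Comp}, we may assume that $G'$ is obtained by contracting one edge $pq$ to a vertex $v$. Let $r=\rho_0(G')$, and take $A$ supported on $G'$ whose obstructions have least rank $r$.

We define a matrix $A^{(0)}$ supported on $G$. Keep the entries of $A$ that do not involve $v$. For each neighbour $i$ of $v$, choose a vertex $i^*\in\{p,q\}$ adjacent to $i$ in $G$, and place $a_{iv}$ and $a_{vi}$ in positions $(i,i^*)$ and $(i^*,i)$. Place $a_{vv}+\kappa$ and $-\kappa$ in positions $(p,p)$ and $(q,q)$, and zeros elsewhere. Write $z_i^{(0)}$ for the vectors \eqref{eq:z} formed with $A^{(0)}$. Whenever $x_p=x_q=x_v$, we have
\begin{equation}\label{eq:Split}
z_p^{(0)}+z_q^{(0)}=z_v,\qquad z_i^{(0)}=z_i\quad(i\neq p,q).
\end{equation}
Fix an obstruction for $A$, set $x_p=x_q=x_v$, and choose $\kappa$ so that $\ip{x_q}{z_q^{(0)}}=0$. If $x_v=0$, any $\kappa$ will do. By \eqref{eq:Split}, this family is an obstruction for each of the matrices
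$$A^{(t)}=A^{(0)}-t(\mathbf e_p-\mathbf e_q)(\mathbf e_p-\mathbf e_q)^T,\qquad t=1,2,\dots$$

Suppose that $\rho_0(G)<r$. Then each $A^{(t)}$ has an obstruction in $\R^{r-1}$ with $\sum_i\|x_i\|^2=1$. Adding its inequalities at $p$ and $q$ gives
$$t\|x_p-x_q\|^2\leq\ip{x_p}{z_p^{(0)}}+\ip{x_q}{z_q^{(0)}}.$$
The right hand side is thus nonnegative, and it is bounded independently of $t$. A subsequential limit of these families has $x_p=x_q$, and by \eqref{eq:Split} it gives an obstruction for $A$ in $\R^{r-1}$. This contradicts the choice of $A$. \hfill$\Box$

\begin{lemma}\label{lem:Grid}
There is a positive integer $C$ such that the $Cr\times Cr$ square grid has $\rho_0\geq r$ for every $r\geq2$.
\end{lemma}
\textbf{Proof:} Let $V=\{(a,b)\in\mathbb Z^2:1\leq a\leq b\leq r\}$. Let $\Gamma$ be the connected graph on $V$ formed by the triangles $\{(a,b),(a,b-1),(a+1,b)\}$ with $a<b$. Define $u_v\in\R^r$ for $v\in V$ by
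$$u_{(a,a)}=\mathbf e_a,\qquad u_{(a,b)}=u_{(a,b-1)}+u_{(a+1,b)}\quad(a<b).$$
The entries of $u_{(a,b)}$ are positive in positions $a,\dots,b$ and zero elsewhere. Induction on $b-a$ therefore shows that, for a symmetric matrix $W$,
\begin{equation}\label{eq:Span}
u_v^TWu_v=0\mbox{ for all }v\in V\quad\Longrightarrow\quad W=0.
\end{equation}

For each edge $e=vv'$ of $\Gamma$, with its ends in a fixed order, add two vertices $e^+$ and $e^-$, each adjacent to $v$ and $v'$. Call the resulting graph $G_r$. Let $L\succeq0$ be the matrix of the quadratic form
$$\sum_{a<b}\left(\xi_{(a,b)}-\xi_{(a,b-1)}-\xi_{(a+1,b)}\right)^2+\sum_{e=vv'}\sum_{\pm}\left(\xi_{e^\pm}-\frac{\xi_v}{\|u_v\|}-\frac{\xi_{v'}}{\|u_{v'}\|}\right)^2.$$
Let $K$ be the skew-symmetric matrix with $K_{e^\pm,v}=\pm1/\|u_v\|$ and $K_{e^\pm,v'}=\mp1/\|u_{v'}\|$, and with zeros outside these positions and their transposes. Then $A=K-L$ is supported on $G_r$.

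For this matrix, $\sum_i\ip{x_i}{z_i}=-\sum_{i,j}L_{ij}\ip{x_i}{x_j}$. Any obstruction must therefore annihilate each of the linear forms squared above. This means that, for some linear map $T$ on $\R^r$,
$$x_v=Tu_v\quad(v\in V),\qquad x_{e^+}=x_{e^-}=\frac{x_v}{\|u_v\|}+\frac{x_{v'}}{\|u_{v'}\|}.$$
For any family of this form, $L$ contributes nothing to the $z_i$. The contributions of $e^+$ and $e^-$ to $z_v$ cancel, so $z_v=0$ for $v\in V$, while
$$\ip{x_{e^\pm}}{z_{e^\pm}}=\pm\left(\frac{\|x_v\|^2}{\|u_v\|^2}-\frac{\|x_{v'}\|^2}{\|u_{v'}\|^2}\right).$$
As $\Gamma$ is connected, the family is an obstruction exactly when there is $\lambda>0$ with $\|Tu_v\|=\lambda\|u_v\|$ for all $v$. By \eqref{eq:Span}, this says that $T^TT=\lambda^2I$. So obstructions exist and all have rank $r$. Hence $\rho_0(G_r)\geq r$.

It remains to place $G_r$ in a grid. Take the triangular lattice on $\mathbb Z^2$ with edge directions $(1,0)$, $(0,1)$, $(1,1)$, and add a path of length two on each side of every edge. This is a fixed $\mathbb Z^2$-periodic plane graph, and it contains $G_r$ within a square of side $O(r)$. Redraw it periodically, with vertices as small disjoint axis-parallel squares and edges as disjoint rectilinear paths, all corners being rational. There are finitely many corners modulo $\mathbb Z^2$, so they have a common denominator $N$. The drawing exhibits $G_r$ as a minor of the part of the grid $N^{-1}\mathbb Z^2$ lying in a square of side $O(r)$. Since $N$ does not depend on $r$, Lemma \ref{lem:Minor} gives the result. \hfill$\Box$

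\vspace{3mm}
\noindent\textbf{Proof of Theorem \ref{thm:Conv}:} The upper bound is contained in Theorem \ref{thm:Main}. By \cite{CC}, there is an absolute $\delta>0$ such that every graph of treewidth $w$ has a square grid of side $\Omega(w^\delta)$ as a minor. For planar graphs the side can be taken to be $\Omega(w)$ \cite{RST}. Since $\rho_m(G)\geq\rho_0(G)\geq1$, the lower bounds follow from Lemmas \ref{lem:Minor} and \ref{lem:Grid}. \hfill$\Box$

\vspace{3mm}
\noindent\textbf{Comment:} The linear lower bound does not extend to all graphs. If $N$ linear equations have a positive semi-definite solution, they have one whose rank $r$ satisfies $r(r+1)/2\leq N$ \cite{BAR,PAT}. Fixing the trace of $H$ and the slacks in \eqref{eq:Obs} takes $N=(m+1)n+1$ equations. For fixed $m$, the complete graph on $n$ vertices thus has $\rho_m=O(\sqrt n)$, so $\delta\leq1/2$.

\section{Systems with Many Delays}
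When there are enough delays, we can identify the optimal rank for each individual digraph. By Lemma \ref{lem:Comp}, it suffices to treat the strongly connected case.

The \emph{Gram dimension} $\gd(G)$ of Laurent and Varvitsiotis \cite{LV} is the least $r$ with the following property: for any unit vectors $p_i$ indexed by the vertices of $G$, there are unit vectors $p_i'\in\R^r$ such that $\ip{p_i'}{p_j'}=\ip{p_i}{p_j}$ for every edge $ij$. Given a digraph $D$, let $N_j$ consist of $j$ and its out-neighbours. Let $D^\sharp$ be the graph in which two distinct vertices are adjacent when they lie in a common set $N_j$. If $D$ is undirected, then $D^\sharp$ is its square.

\begin{theorem}\label{thm:Many}
Let $D$ be strongly connected. Then $\rho_m(D)\leq\gd(D^\sharp)$ for every $m$, and equality holds whenever $m\geq2\max_j|N_j|^2$.
\end{theorem}
\textbf{Proof:} Put $g=\gd(D^\sharp)$ and take an obstruction. The vector $y_{jk}$ occurs in $\ip{x_i}{z_i}$ only for $i\in N_j$. We may therefore replace it by its orthogonal projection onto $V_j=\mathrm{span}\{x_i:i\in N_j\}$. Writing each $x_i$ as a multiple of a unit vector, we find $x_i'\in\R^g$ with the same norms, and with the same inner products on the edges of $D^\sharp$. For each $j$ there is then a linear isometry $V_j\to\R^g$ taking $x_i$ to $x_i'$ for all $i\in N_j$. Let $y_{jk}'$ be the image of $y_{jk}$ under it. The new family is an obstruction, so $\rho_m(D)\leq g$.

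For the reverse inequality, choose unit vectors $p_i$ whose inner products on the edges of $D^\sharp$ cannot be realised by unit vectors in dimension less than $g$. The Markov chain that moves from $j$ to a uniformly chosen element of $N_j$ is irreducible. Hence there are $\pi_i>0$ with
\begin{equation}\label{eq:Stat}
\sum_{j\,:\,i\in N_j}\frac{\pi_j}{|N_j|}=\pi_i\qquad\mbox{for all }i.
\end{equation}
Put $\gamma_j=\pi_j/(2|N_j|^2)$ and $A=-2\diag(\pi_1,\dots,\pi_n)$. For each $j$, label the indices $k=1,\dots,2|N_j|^2$ by the triples $(i,i',\sigma)\in N_j\times N_j\times\{\pm1\}$. For $k$ with this label, put
$$s_{jk}=x_i+\sigma x_{i'},\qquad\lambda_{jk}=\|p_i+\sigma p_{i'}\|,$$
and let column $j$ of $B_k$ be $\gamma_j\lambda_{jk}(\mathbf e_i+\sigma\mathbf e_{i'})$. All remaining columns are zero, and the sums below run over labelled indices only. The tuple is supported on $D$.

This tuple has an obstruction. Take $x_i=p_i$, take $y_{jk}=s_{jk}/\lambda_{jk}$ when $k$ is labelled and $\lambda_{jk}\neq0$, and take $y_{jk}=0$ otherwise. Summing over $\sigma$ and using \eqref{eq:Stat}, we find
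$$z_i=-2\pi_ip_i+\sum_{j\,:\,i\in N_j}4\gamma_j|N_j|\,p_i=0.$$

Now consider an arbitrary obstruction. The parallelogram law and \eqref{eq:Stat} give
$$\sum_k\gamma_j\lambda_{jk}^2=2\pi_j,\qquad\sum_{j,k}\gamma_j\|s_{jk}\|^2=2\sum_i\pi_i\|x_i\|^2.$$
Since $\ip{y_{jk}}{s_{jk}}\leq\|x_j\|\,\|s_{jk}\|$, it follows that
\begin{align*}
0\leq\sum_i\ip{x_i}{z_i}&=-2\sum_i\pi_i\|x_i\|^2+\sum_{j,k}\gamma_j\lambda_{jk}\ip{y_{jk}}{s_{jk}}\\
&\leq-\frac12\sum_{j,k}\gamma_j\big(\lambda_{jk}\|x_j\|-\|s_{jk}\|\big)^2.
\end{align*}
Thus $\|s_{jk}\|=\lambda_{jk}\|x_j\|$ for all labelled indices. The labels $(i,i,1)$ show that $\|x_i\|=\|x_j\|$ for $i\in N_j$. So all the $x_i$ have the same norm, which we may take to be one. The labels $(i,i',1)$ then give $\ip{x_i}{x_{i'}}=\ip{p_i}{p_{i'}}$ on every edge of $D^\sharp$. By the choice of the $p_i$, the obstruction has rank at least $g$. \hfill$\Box$

\section{Concluding Remarks}
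The criterion of \cite{AM}, and its Hadamard form in \cite{AMV}, remain exact when the test matrices are restricted to a rank that depends only on the treewidth and the number of delays. We have found the best such rank. For one delay on a forest, this leads to a criterion that involves only scalar functions on the unit circle. Two questions are left open: the best exponent $\delta$ in Theorem \ref{thm:Conv}, and whether its lower bound extends to strongly connected digraphs with a single delay.

\end{document}
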